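# Offline Inverse RL: The Minimax Price of Inclusion Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Inverse reinforcement learning* (IRL) asks which rewards make an observed expert optimal. For offline data, Lazzati, Mutti and Metelli (2024) proposed to enclose the set of these rewards between an inner and an outer estimate, a property they call *inclusion monotonicity*. They proved polynomial sample complexity bounds and left minimax optimality open. We determine the minimax sample complexity in both of their distances, up to at most one logarithmic factor. A new efficient algorithm lowers the horizon dependence of the two terms in their main bound from $H^3$ and $H^6$ to $H^2$ and $H^4$, and we prove that both new terms are necessary. In their main distance we also find the minimax rate without inclusion monotonicity. It is smaller by at least a factor of order the number of states, so certifying feasibility is strictly harder than estimating the feasible set.

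## 1 Introduction

An expert's behavior is usually optimal for many rewards (Ng and Russell, 2000). Metelli et al. (2021) therefore made the whole *feasible reward set* the object to be learned. Offline data identify this set only in part. Lazzati, Mutti and Metelli (2024), hereafter LMM, described its tightest learnable subset and superset, and gave two algorithms for estimating them. IRLO is accurate in Hausdorff distance. PIRLO, their main algorithm, is also *inclusion monotonic*: with high probability, every reward in its inner estimate makes the expert exactly optimal, and its outer estimate misses no feasible reward.

PIRLO's bound has an extra term, proportional to $H^6$ and to the inverse of the smallest probability with which the behavioral policy visits an expert's state-action pair. LMM give no lower bound. It was thus unknown whether inclusion monotonicity has any statistical cost.

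**Contributions.** Table 1 compares the rates.

- We sharpen the analysis of the plug-in estimator. In LMM's main distance $d$, this saves a factor of $H$ times the number of states (Section 4).
- We give an inclusion monotonic algorithm, MIRLO, which improves both of LMM's bounds for PIRLO and has an $O(HS^2A)$ membership test (Section 5).
- We prove matching lower bounds for MIRLO in both distances, and for the plug-in estimator in $d$ (Section 6).

| Guarantee | Distance | LMM | This paper | Lower bound |
|---|---|---|---|---|
| Accuracy | $d$ | $H^3ZK$ | $H^2(Z+\ln\frac1\delta)$ | Theorem 6.2 |
| Accuracy | $d_\infty$ | $H^4K/\rho^b_{\min}$ | $H^3\Lambda L/\rho^b_{\min}$ | not studied |
| Accuracy and inclusion | $d$ | $H^3ZK+H^6K/\rho^{bE}_{\min}$ | $H^2ZL+H^4L^E/\rho^{bE}_{\min}$ | Theorem 6.1 |
| Accuracy and inclusion | $d_\infty$ | $H^4K/\rho^b_{\min}+H^6K/\rho^{bE}_{\min}$ | $H^3\Lambda L/\rho^b_{\min}+H^4L^E/\rho^{bE}_{\min}$ | Theorem 6.1 |

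*Table 1. Coefficient of $\epsilon^{-2}$ in the number of behavioral trajectories. Here $K=(S^b+\ln\frac1\delta)\ln\frac1\delta$ and $\Lambda\le H$; see Section 2 for the notation. LMM's bounds hide further logarithms, and ours hide only constants. Our terms in $L^E$ can be paid with expert trajectories instead.*

Related works and the origin of our tools are discussed in Appendix A. The proofs are in Appendices B–E.

## 2 Preliminaries

**Notation.** For a distribution $q$ and a function $v$ on a finite set, $qv$ and $\sigma_q(v)$ are the mean and standard deviation of $v$. We write $\mathrm{sp}(v)=\max v-\min v$ and $\|v\|_q=\sqrt{qv^2}$.

**MDPs without Reward.** We consider $S$ states, $A$ actions, horizon $H$, an initial distribution and a stage-dependent transition model $p$. The letter $x$ always denotes a triple $(s,a,h)$, and $p_x=p_h(\cdot|s,a)$. A reward is any real function of triples. A policy $\pi$ visits $x$ with probability $\rho^\pi(x)$.

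**Offline Setting.** The dataset $\mathcal D^b$ contains $\tau^b$ trajectories $(s_h,a_h)_{h\le H}$ of a behavioral policy $\pi^b$. The dataset $\mathcal D^E$ contains $\tau^E$ trajectories of a deterministic expert $\pi^E$. All trajectories are independent. The visitation probabilities of the two policies are $\rho^b$ and $\rho^E$, with supports $\mathcal Z$ and $\mathcal Z^E$ of sizes $Z$ and $Z^E$. We keep LMM's covering assumption throughout.

**Assumption 2.1.** $\mathcal Z^E\subseteq\mathcal Z$.

**Additional Definitions.** Let $\mathcal S^E_h$ be the set of states the expert can reach at stage $h$, and let $S^E=\max_h|\mathcal S^E_h|$. Define $S^b$ in the same way for $\pi^b$. Put $\|r\|_E=\max_{x\in\mathcal Z^E}|r(x)|$ and

$$\rho^b_{\min}=\min_{\mathcal Z}\rho^b,\qquad \rho^{bE}_{\min}=\min_{\mathcal Z^E}\rho^b,\qquad \rho^E_{\min}=\min_{\mathcal Z^E}\rho^E,$$

$$L=S^b+\ln\frac Z\delta,\qquad L^E=S^E+\ln\frac H\delta,\qquad \Lambda=\min\Big\{H,\frac1{\rho^{bE}_{\min}},\frac1{\rho^E_{\min}}\Big\}.$$

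## 3 Solution Concepts and PAC Framework

The two definitions below are LMM's.

**Definition 3.1 (Feasible sets).** $\mathcal R_p$ is the set of rewards for which $\pi^E$ maximizes the expected return under $p$. The *sub-feasible set* $\mathcal R^\cap$ is the intersection, and the *super-feasible set* $\mathcal R^\cup$ the union, of the sets $\mathcal R_{p'}$ over all $p'$ that agree with $p$ on $\mathcal Z$.

With $M(r,r')=\max\{\|r\|_\infty,\|r'\|_\infty\}$, set

$$d(r,r')=\frac1{M(r,r')}\Big(\sum_x\rho^b(x)|r(x)-r'(x)|+\sum_h\max_{(s,a):\,x\notin\mathcal Z}|r(x)-r'(x)|\Big),$$

$$d_\infty(r,r')=\frac1{M(r,r')}\sum_h\|r_h-r'_h\|_\infty .$$

Empty maxima and $0/0$ are read as zero. For $D\in\{d,d_\infty\}$, let $\mathcal H_D$ be the induced Hausdorff distance.

**Definition 3.2.** Let $\epsilon\in(0,2H]$ and $\delta\in(0,1)$. An algorithm returning $(\widehat{\mathcal R}^\cap,\widehat{\mathcal R}^\cup)$ is *$(\epsilon,\delta)$-PAC for $D$-IRL* if, with probability at least $1-\delta$, both $\mathcal H_D(\mathcal R^\cap,\widehat{\mathcal R}^\cap)$ and $\mathcal H_D(\mathcal R^\cup,\widehat{\mathcal R}^\cup)$ are at most $\epsilon$. It is *inclusion monotonic* if $\widehat{\mathcal R}^\cap\subseteq\mathcal R_p\subseteq\widehat{\mathcal R}^\cup$ with probability at least $1-\delta$.

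We state accuracy and inclusion on a common event, which changes $\delta$ by at most a factor of two.

**A Common Representation.** Let $T=(T_x)$ be a family of real-valued maps on $\mathbb R^{S}$ with $T_x0=0$. Given a reward $r$, start from $V_{H+1}=0$ and compute

$$Q(x)=r(x)+T_xV_{h+1},\qquad V_h(s)=\begin{cases}Q(s,\pi^E_h(s),h)&\text{if }s\in\mathcal S^E_h,\\ \max_aQ(s,a,h)&\text{otherwise.}\end{cases}\tag{1}$$

For a margin $m\in\mathbb R$, define

$$\mathcal R(T,m)=\big\{r:\ Q(x)+m\|r\|_E\le V_h(s)\ \text{ whenever } s\in\mathcal S^E_h,\ a\ne\pi^E_h(s)\big\}.$$

On $\mathcal Z$, let $T^\cap_xv=T^\cup_xv=p_xv$. Outside $\mathcal Z$, let $T^\cap_xv=\max v$ and $T_x^\cup v=\min v$.

**Lemma 3.3 (LMM).** $\mathcal R^\cap=\mathcal R(T^\cap,0)$ and $\mathcal R^\cup=\mathcal R(T^\cup,0)$.

The normalization by $M$ makes coarse accuracy trivial. This explains the range of $\epsilon$ in our lower bounds.

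**Proposition 3.4.** Let $x\in\mathcal Z\setminus\mathcal Z^E$. Take $\{r\le0: r=0\text{ on }\mathcal Z^E\}$ as inner estimate and the set of all rewards as outer estimate. Both inclusions hold, and both errors are at most $\rho^b(x)$ in $\mathcal H_d$ and at most $1$ in $\mathcal H_{d_\infty}$.

## 4 A Sharp Analysis of the Plug-in Estimator

We first drop inclusion monotonicity, to obtain a baseline.

**Algorithm.** Both of our algorithms use the triples seen in $\mathcal D^E$ in place of $\mathcal Z^E$. Let $N_x$ count the visits to $x$ in the two datasets together, and let $\hat p_x$ be the empirical next-state distribution. If $N_x\ge1$, put $\widehat T^\cap_xv=\widehat T^\cup_xv=\hat p_xv$. Otherwise put $\widehat T^\cap_xv=\max v$ and $\widehat T^\cup_xv=\min v$. The plug-in estimator returns $\mathcal R(\widehat T^\cap,0)$ and $\mathcal R(\widehat T^\cup,0)$. This is IRLO with pooled counts.

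**Sample Complexity Analysis.** As in LMM, the expert's support must be observed. We assume

$$Z^E(1-\rho^E_{\min})^{\tau^E}\le\delta/4,\tag{2}$$

which holds when $\tau^E\ge\ln(4Z^E/\delta)/\rho^E_{\min}$. From now on, $C$ is a sufficiently large universal constant.

**Theorem 4.1.** Under (2), the plug-in estimator is $(\epsilon,\delta)$-PAC for $d$-IRL if

$$\tau^b\ge C\Big(\frac{H^2(Z+\ln(1/\delta))}{\epsilon^2}+\frac{HZ\ln(2Z/\delta)}{\epsilon}\Big).$$

It is $(\epsilon,\delta)$-PAC for $d_\infty$-IRL if $\tau^b\ge CH^3\Lambda L/(\rho^b_{\min}\epsilon^2)$.

The term in $1/\epsilon$ is the smaller one when $\epsilon\le H/Z$. The bound for $d$ has no factor $S^b$. All triples of one stage share a single value function, which cannot align with all their estimation errors at once.

## 5 Margin-based IRLO (MIRLO)

**Algorithm.** MIRLO uses local confidence bounds for non-expert triples. It covers the uncertainty about the expert's value with one global margin.

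1. Let $\widehat Z$ be the number of distinct triples observed, and $\hat k_x$ the number of distinct next states observed after $x$. For $N_x\ge1$ and $h<H$, set
$$\beta_x^2=\frac{16\big(\hat k_x+\ln(12H\widehat Z/\delta)\big)}{N_x}.$$

2. On expert triples, let $T^+_xv=\hat p_xv$. On unvisited triples, let $T^+_xv=\max v$. On the remaining triples, let
$$T^+_xv=\inf_{t\in\mathbb R}\Big\{t+\sqrt{1+4\beta_x^2}\,\|(v-t)_+\|_{\hat p_x}+\beta_x^2\max(v-t)_+\Big\}.\tag{3}$$
In all cases, let $T^-_xv=-T^+_x(-v)$. At stage $H$ only the value $T^\pm_x0=0$ is needed.

3. With $N^E=\min_{x\in\mathcal Z^E}N_x$, set
$$\eta=8H\sqrt{\frac{S^E+\ln(12HZ^E/\delta)}{N^E}}.$$

4. Return $\widehat{\mathcal R}^\cap=\mathcal R(T^+,2\eta)$ and $\widehat{\mathcal R}^\cup=\mathcal R(T^-,-2\eta)$.

The algorithm needs neither $\epsilon$ nor any visitation probability.

**Computationally Efficient Implementation.** Membership in either set is decided by one pass of (1). Between consecutive values of $v$, the convex objective in (3) is an affine function plus the square root of a quadratic. Each piece is therefore minimized in closed form, and its coefficients are running sums. After sorting $V_{h+1}$ once per stage, the test takes $O(HS^2A)$ arithmetic operations and square roots.

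**Sample Efficiency and Inclusion Monotonicity.** The following is our main upper bound.

**Theorem 5.1.** Assume (2). For any $\tau^b$, with probability at least $1-\delta$,

$$\widehat{\mathcal R}^\cap\subseteq\mathcal R^\cap\subseteq\mathcal R_p\subseteq\mathcal R^\cup\subseteq\widehat{\mathcal R}^\cup .$$

Suppose in addition that

$$\tau^b\rho^{bE}_{\min}+\tau^E\rho^E_{\min}\ \ge\ C\,\frac{H^4L^E}{\epsilon^2}.\tag{4}$$

Then, on the same event, both $\mathcal H_d$ errors are at most $\epsilon$ if

$$\tau^b\ge C\,\frac{H^2ZL}{\epsilon^2},\tag{5}$$

and both $\mathcal H_{d_\infty}$ errors are at most $\epsilon$ if

$$\tau^b\ge C\,\frac{H^3\Lambda L}{\rho^b_{\min}\,\epsilon^2}.\tag{6}$$

Dropping the expert's contribution to (4) gives the rates of Table 1 with LMM's expert sample size. The dependence on $\ln(1/\delta)$ becomes linear instead of quadratic. For $d$, LMM's additive term in $\rho^b_{\min}$ also disappears, because MIRLO need not observe all of $\mathcal Z$.

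## 6 The Price of Inclusion Monotonicity

Fix $S\ge4$, $A\ge2$, $H\ge8$, and positive numbers

$$\rho_1,\rho_2\le\frac1{4S},\qquad \rho_0\le\min\Big\{\rho_1,\frac1{2SA}\Big\}.$$

Let $\mathfrak I$ be the class of instances with at most $S$ states, at most $A$ actions and horizon $H$, such that

$$\rho^b_{\min}\ge\rho_0,\qquad\rho^{bE}_{\min}\ge\rho_1,\qquad\rho^E_{\min}\ge\rho_2 .$$

Below, $c_0,c_1>0$ are universal constants and $\delta\le1/10$. We take $\epsilon\le c_0/(SA)$ when $D=d$, and $\epsilon\le c_0$ when $D=d_\infty$. By Proposition 3.4, these ranges are maximal up to constants for fully covered instances with $S$ states and $A$ actions.

**Theorem 6.1.** Suppose that, on every instance of $\mathfrak I$ and with probability at least $1-\delta$, an algorithm returns a set $\widehat{\mathcal R}^\cap\subseteq\mathcal R_p$ with $\mathcal H_D(\mathcal R^\cap,\widehat{\mathcal R}^\cap)\le\epsilon$. Then:

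(i) if $D=d$, $\quad\displaystyle\tau^b\ge c_1\frac{H^3SA}{\epsilon^2}\Big(S+\ln\frac{SAH}\delta\Big)$;

(ii) if $D=d_\infty$, $\quad\displaystyle\tau^b\ge c_1\frac{H^3\min\{H,1/\rho_1,1/\rho_2\}}{\rho_0\,\epsilon^2}\Big(S+\ln\frac H\delta\Big)$;

(iii) for both distances, $\quad\displaystyle\tau^b\rho_1+\tau^E\rho_2\ge c_1\frac{H^4}{\epsilon^2}\Big(S+\ln\frac1\delta\Big)$;

(iv) for both distances, $\quad\tau^E\ge c_1\ln(1/\delta)/\rho_2$.

Since $Z\le SAH$, part (i) matches (5) up to a universal constant. Parts (ii) and (iii) match (6) and (4), except for an additive $\ln A$ and $\ln H$, respectively, in the last factor. They are thus tight up to constants whenever $\ln(AH)=O(S+\ln(1/\delta))$. Part (iv) matches (2) except for an additive $\ln(SH)$ next to $\ln(1/\delta)$.

**Theorem 6.2.** Let $D=d$, and drop the requirement $\widehat{\mathcal R}^\cap\subseteq\mathcal R_p$ from Theorem 6.1. Then

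$$\tau^b\ge c_1\frac{H^2(SAH+\ln(1/\delta))}{\epsilon^2}.$$

This matches Theorem 4.1 up to a universal constant. In $d$, inclusion monotonicity therefore has two costs. First, every constraint must hold for all value functions at once, which multiplies $Z$ by $L$. Second, an error in the expert's value at one rare triple can force a margin at every earlier stage, which leads to (4). Both costs already arise for the inner estimate alone.

## 7 Conclusion

We have determined the minimax sample complexity of inclusion monotonic offline IRL in both of LMM's distances, up to the logarithms described in Section 6. An efficient algorithm attains it. PIRLO's extra coverage term reflects a real obstruction, whose correct horizon exponent is four.

**Limitations and Future Works.** The lower bounds are worst-case and tabular. We have not determined the minimax rate for $d_\infty$ without inclusion monotonicity.

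## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- Joag-Dev, Proschan (1983). Negative association of random variables with applications. *Annals of Statistics*.
- Kalyanakrishnan, Shah, Guguloth (2025). A view of the certainty-equivalence method for PAC RL as an application of the trajectory tree method. arXiv:2501.02652.
- Kim, Deshmukh, Vlassis, Zhang (2026). Inverse reinforcement learning without an optimal demonstrator: a feasible reward set approach. arXiv:2605.30903.
- Kim, Zhang, Ozdaglar, Parrilo (2024). A unified linear programming framework for offline reward learning from human demonstrations and feedback. *ICML*.
- Lazzati, Mutti, Metelli (2024). Offline inverse RL: new solution concepts and provably efficient algorithms. *ICML*; arXiv:2402.15392.
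- Lazzati, Mutti, Metelli (2025). Reward compatibility: a framework for inverse RL. arXiv:2501.07996.
- Levy, Carmon, Duchi, Sidford (2020). Large-scale methods for distributionally robust optimization. *NeurIPS*.
- Metelli, Lazzati, Restelli (2023). Towards theoretical understanding of inverse reinforcement learning. *ICML*.
- Metelli, Ramponi, Concetti, Restelli (2021). Provably efficient learning of transferable rewards. *ICML*.
- Ng, Russell (2000). Algorithms for inverse reinforcement learning. *ICML*.
- Yin, Wang (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Zhang, Ji, Du (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zhao, Wang, Bai (2024). Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*.

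## A Related Works

The closest work is LMM, whose targets, distances and assumption we use. To our knowledge, their upper bounds were the best available for this problem.

Metelli et al. (2023) prove lower bounds for estimating the feasible set with a generative model, without an inclusion requirement. Zhao et al. (2024) give offline upper and lower bounds in a value-based metric, and their pessimism is entrywise. Kim et al. (2024) construct a polyhedral set whose rewards make the expert approximately optimal. Lazzati et al. (2025) classify rewards by the expert's suboptimality, and Kim et al. (2026) study feasible sets for several suboptimal demonstrators. These objectives do not combine Hausdorff accuracy with exact feasibility of every returned reward.

**Origin of the Tools.** Moving a reward between two models by preserving its $Q$-function comes from Metelli et al. (2021) and LMM. Lemma C.4 adds a concave change of the value function to this argument. Lemma C.3 is a total-variance bound in the tradition of Azar et al. (2013).

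Formula (3) adapts the dual of a $\chi^2$ uncertainty ball (see Levy et al., 2020), with a term for unseen states. Monotone variance-aware backups appear in Zhang et al. (2021).

Yin and Wang (2020) give sharp plug-in evaluation bounds for a fixed reward. Kalyanakrishnan et al. (2025) relate model-based evaluation to independent trajectories. Our inequality (7) is a comparison of this kind with random counts.

Sign perturbations of transitions into absorbing states are standard in lower bounds, including that of Metelli et al. (2023).

## B Proofs of Section 3

**Proof of Lemma 3.3.** Let $p'$ agree with $p$ on $\mathcal Z$. By Assumption 2.1, the expert's support and its values on that support are the same under both models.

We first show $\mathcal R_{p'}=\mathcal R(p',0)$. If $r\in\mathcal R(p',0)$, then $V$ in (1) solves the Bellman optimality equations, so the expert is optimal. Conversely, an optimal expert attains the optimal value at every state it can reach. Backward induction then identifies $V$ with the optimal value function, and the constraints hold.

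By monotonicity, the $Q$-function of $p'$ in (1) lies between those of $T^\cup$ and $T^\cap$. Each extreme is attained at all triples by a single model: send every $x\notin\mathcal Z$ to a minimizer, or a maximizer, of $V_{h+1}$. ∎

**Proof of Proposition 3.4.** For rewards in the inner estimate, the expert earns $0$ and no policy earns more. This gives the inclusions. All four sets contain $-t\mathbf 1_x$ for $t\ge0$. For any $r$, as $t\to\infty$, we have $d(r,-t\mathbf 1_x)\to\rho^b(x)$ and $d_\infty(r,-t\mathbf 1_x)\to1$. ∎

## C Sample Complexity Analysis

Put $u=\ln(12HZ/\delta)$, $u^E=\ln(12HZ^E/\delta)$ and $\ell=S^E+u^E$. Since $H\le Z$ and $Z^E\le HS^E$, we have $S^b+u=O(L)$ and $\ell=O(L^E)$. Also let

$$\nu=\min_{x\in\mathcal Z^E}\mathbb EN_x\ \ge\ \tau^b\rho^{bE}_{\min}+\tau^E\rho^E_{\min}.$$

### C.1 Concentration Lemmas

For a reward $r$, let $W$ and $\widehat W$ be the expert's values on its support under $p$ and $\hat p$.

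**Lemma C.1 (Good event).** Under (2), the following events hold together with probability at least $1-\delta$.

- $\mathcal E_1$: $\mathcal D^E$ contains every triple of $\mathcal Z^E$.
- $\mathcal E_2$: $\|\sqrt{\hat p_x}-\sqrt{p_x}\|_2\le\beta_x$ for every visited $x$ with $h<H$.
- $\mathcal E_3$: $N_x\ge\tau^b\rho^b(x)/2$ whenever $\tau^b\rho^b(x)\ge8u$.
- $\mathcal E_4$: $\|\widehat W-W\|_\infty\le\eta\|r\|_E$ for every $r$. Moreover, $\eta\le12H\sqrt{\ell/\nu}$ if $\nu\ge8u^E$.

*Proof.* A union bound gives $\mathbb P(\mathcal E_1^c)\le\delta/4$. Chernoff's bound gives $\mathbb P(\mathcal E_3^c)\le Ze^{-u}\le\delta/12$.

Let $\mathcal F_h$ be generated by the states and actions of all trajectories up to stage $h$. Given $\mathcal F_h$, the counts at stage $h$ are fixed, and the next states are independent with laws $p_x$. Apply Lemma E.1 conditionally to each of the $\widehat Z_h\le\widehat Z$ visited triples at that stage, with $z=\ln(12H\widehat Z_h/\delta)$. Summing over stages gives $\mathbb P(\mathcal E_2^c)\le\delta/4$.

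It remains to prove $\mathbb P(\mathcal E_1\cap\mathcal E_4^c)\le\delta/4$. If $\nu<8u^E$, then $N^E\le16u^E$ except with probability $e^{-u^E}$. In that case $\eta\ge2H$, and the claim is trivial.

Suppose now that $\nu\ge8u^E$, and set $n=\nu/2$. Chernoff's bounds give $n\le N^E\le2\nu$ except with probability $(Z^E+1)e^{-u^E}\le\delta/6$. When this holds,

$$2H\sqrt{\ell/\nu}\le\eta\le12H\sqrt{\ell/\nu}.$$

Fix $h<t$, $s\in\mathcal S^E_h$, $f:\mathcal S^E_t\to\{0,1\}$ and $\lambda>0$. Let $w_j$ and $\hat w_j$ be the stage-$j$ state distributions of the expert started at $(s,h)$, under $p$ and $\hat p$. Note that $\hat w_j$ is $\mathcal F_j$-measurable. Define

$$\varphi_j(y)=\ln\mathbb E_{p,\pi^E}\big[e^{\lambda f(s_t)}\mid s_j=y\big],\qquad x(y)=(y,\pi_j^E(y),j).$$

Consider the $\mathcal F_j$-measurable event that all expert counts at stages $h,\dots,j$ are at least $n$. On it, $\vartheta_y=n\hat w_j(y)/N_{x(y)}\le1$. Jensen's inequality gives

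$$\mathbb E\big[e^{n\hat w_{j+1}\varphi_{j+1}}\mid\mathcal F_j\big]=\prod_y\big(p_{x(y)}e^{\vartheta_y\varphi_{j+1}}\big)^{N_{x(y)}}\le\prod_y\big(p_{x(y)}e^{\varphi_{j+1}}\big)^{n\hat w_j(y)}=e^{n\hat w_j\varphi_j}.$$

These events decrease in $j$. Iterating and applying Hoeffding's lemma yields

$$\mathbb E\big[e^{n\lambda\hat w_tf}\,\mathbf 1\{N^E\ge n\}\big]\le(w_te^{\lambda f})^n\le e^{n\lambda w_tf+n\lambda^2/8}.\tag{7}$$

Optimizing over $\lambda$, we get $\mathbb P\big((\hat w_t-w_t)f>\sqrt{\ell/\nu},\ N^E\ge n\big)\le e^{-\ell}$. There are at most $Z^EH2^{S^E}$ choices of $(s,h,t,f)$, so the union bound costs $\delta/12$. Outside these events, $\|\hat w_t-w_t\|_1\le2\sqrt{\ell/\nu}$ for all $(s,h,t)$. Summing over $t$ gives $\|\widehat W-W\|_\infty\le2H\sqrt{\ell/\nu}\,\|r\|_E$ for every $r$. ∎

For $x\in\mathcal Z$, let

$$\gamma_x^2=\frac{800(S^b+u)}{\tau^b\rho^b(x)}.$$

Call a family $T$ *admissible* if:

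(a) each $T_x$ is nondecreasing and positively homogeneous, with $\min v\le T_xv\le\max v$;

(b) for $x\in\mathcal Z^E$ with $h<H$, $T_x$ is an expectation over $\mathcal S^E_{h+1}$;

(c) for $x\in\mathcal Z$ and all $v$, $|T_xv-p_xv|\le\gamma_x\sigma_{p_x}(v)+\gamma_x^2\,\mathrm{sp}(v)$.

If $\tau^b=0$, condition (c) is void.

**Lemma C.2.** On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, the families $T^\cap,T^\cup,\widehat T^\cap,\widehat T^\cup,T^+,T^-$ are admissible. Moreover, $T^-_x\le T^\cup_x$ and $T^\cap_x\le T^+_x$ for $x\notin\mathcal Z^E$.

*Proof.* By symmetry it suffices to treat $T^+$ among $T^\pm$. Consider a triple where (3) applies, and drop its index. Monotonicity and homogeneity are immediate. Taking $t=\max v$ gives $T^+v\le\max v$.

For any $t$, put $f=(v-t)_+$. Lemma E.2 and the Cauchy–Schwarz inequality give

$$pv\le t+pf\le t+\hat pf+2\beta\sigma_{\hat p}(f)+\beta^2\max f\le t+\sqrt{1+4\beta^2}\,\|f\|_{\hat p}+\beta^2\max f .$$

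Thus $T^+v\ge pv$. Since triples outside $\mathcal Z$ are never visited, this proves (a) and the last claim. Property (b) holds on $\mathcal E_1$.

Next take $t=\hat pv-b$ with $b=\sigma_{\hat p}(v)/(2\beta)$. Then $\|f\|_{\hat p}\le b\sqrt{1+4\beta^2}$ and $\max f\le\mathrm{sp}(v)+b$. Hence

$$T^+v\le\hat pv+3\beta\sigma_{\hat p}(v)+\beta^2\mathrm{sp}(v).$$

By Lemma E.2, $T^+v-pv\le5\beta\sigma_p(v)+5\beta^2\mathrm{sp}(v)$. The same bound holds for $|\hat pv-pv|$ at every visited triple.

If $\tau^b\rho^b(x)\ge8u$, then $\mathcal E_3$ and $\hat k_x\le S^b$ give $5\beta_x\le\gamma_x$, which proves (c). Otherwise $\gamma_x\ge1$, and (c) follows from (a). ∎

### C.2 Reward Choice and Performance Decomposition

For $V=(V_h)_h$ with $V_{H+1}=0$, let $\Sigma^\pi(V)=\sum_x\rho^\pi(x)\,\sigma_{p_x}(V_{h+1})^2$.

**Lemma C.3 (Total variance).** If $\|V\|_\infty\le H$, then for every policy $\pi$,

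$$\Sigma^\pi(V)\le H^2+4H\sum_x\rho^\pi(x)\big(p_xV_{h+1}-V_h(s)\big)_+ .$$

*Proof.* Let $F=H-V\in[0,2H]$. The variance at $x$ equals

$$\big[p_xF_{h+1}^2-F_h(s)^2\big]+\big[F_h(s)^2-(p_xF_{h+1})^2\big].$$

The weighted sum of the first brackets telescopes to at most $F_{H+1}^2=H^2$. The second bracket is at most $4H(p_xV_{h+1}-V_h(s))_+$. ∎

In the next two lemmas, $T$ and $T'$ are admissible, and outside $\mathcal Z$ they are both the maximum or both the minimum. The margins satisfy $|m|,|m'|\le\bar m\le1$.

Fix $r\in\mathcal R(T,m)$ with $\|r\|_\infty=1$, and let $V$ be given by (1). Then $\|V\|_\infty\le H$. For $x\in\mathcal Z$ put

$$\sigma_x=\sigma_{p_x}(V_{h+1}),\qquad e_x=\gamma_x\sigma_x+2H\gamma_x^2 .$$

Outside $\mathcal Z$ put $\sigma_x=e_x=0$.

The idea is to pass $V$ through a concave function. This gives each non-expert triple a slack proportional to its variance, and only expert triples pay a variance term for it.

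**Lemma C.4 (Reward choice).** For every $\xi\in[0,1/(2H)]$ there is $r'\in\mathcal R(T',m')$ such that

$$|r'(x)-r(x)|\le2\xi H+3\bar m\,M(r,r')+\begin{cases}4e_x+\xi\sigma_x^2&\text{if }x\in\mathcal Z^E,\\(4e_x-\xi\sigma_x^2)_+&\text{otherwise.}\end{cases}$$

*Proof.* The function $\phi(y)=y-\xi y^2$ is nondecreasing and $2$-Lipschitz on $[-H,H]$. Let $U=\phi(V)$. First define

$$r'(x)=U_h(s)-T'_xU_{h+1}\qquad(x\in\mathcal Z^E),$$

which fixes $\|r'\|_E$. Then define

$$r'(x)=\min\big\{r(x),\ U_h(s)-T'_xU_{h+1}-\bar m\|r'\|_E\big\}\qquad(x\notin\mathcal Z^E).$$

Let $Q',V'$ come from (1) for $(T',r')$. Backward induction with (a) and (b) gives $V'=U$ on the expert's support and $V'\le U$ elsewhere. Thus $Q'(x)+\bar m\|r'\|_E\le U_h(s)$ for $x\notin\mathcal Z^E$, and $r'\in\mathcal R(T',m')$.

Write $t_x=T_xV_{h+1}$. We claim that

$$\big|T'_xU_{h+1}-\phi(t_x)+\xi\sigma_x^2\big|\le4e_x.\tag{8}$$

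Outside $\mathcal Z$ the left side vanishes, because $\phi$ commutes with maxima and minima. On $\mathcal Z$ we have $p_xU_{h+1}=\phi(p_xV_{h+1})-\xi\sigma_x^2$. By (c) and the Lipschitz property, $|T'_xU_{h+1}-p_xU_{h+1}|$ and $|\phi(p_xV_{h+1})-\phi(t_x)|$ are each at most $2e_x$. This proves (8).

Next,

$$U_h(s)-\phi(t_x)=(V_h(s)-t_x)\big(1-\xi(V_h(s)+t_x)\big).$$

The last factor lies in $[1-2\xi H,1+2\xi H]\subseteq[0,2]$. On $\mathcal Z^E$ we have $V_h(s)-t_x=r(x)$, so the product is within $2\xi H$ of $r(x)$. Elsewhere $V_h(s)-t_x\ge r(x)-\bar m$, so the product is at least $r(x)-2\xi H-2\bar m$. Combine these facts with (8) and $M(r,r')\ge\max\{1,\|r'\|_E\}$. ∎

**Lemma C.5 (Performance decomposition).** Let $\Gamma=\sum_{x\in\mathcal Z}\rho^b(x)\gamma_x^2$ and $\gamma=\max_{\mathcal Z}\gamma_x$. Then

$$\inf_{r'\in\mathcal R(T',m')}d(r,r')\le36H\sqrt\Gamma+6H\bar m\qquad\text{if }\Gamma\le1,$$

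$$\inf_{r'\in\mathcal R(T',m')}d_\infty(r,r')\le108\,\gamma\sqrt{H^3\Lambda}+3H\bar m\qquad\text{if }H\gamma^2\le\tfrac14 .$$

*Proof.* On $\mathcal Z$ we have $p_xV_{h+1}-V_h(s)\le2+e_x$. Let $\pi\in\{\pi^b,\pi^E\}$ satisfy $\sum_x\rho^\pi(x)\gamma_x^2\le1$. Lemma C.3 and the Cauchy–Schwarz inequality give $\Sigma^\pi\le17H^2+4H\sqrt{\Sigma^\pi}$. Therefore

$$\Sigma^\pi(V)\le49H^2.\tag{9}$$

For $d$, take $\xi=0$ in Lemma C.4. By (9),

$$d(r,r')\le4\sum_x\rho^b(x)e_x+6H\bar m\le28H\sqrt\Gamma+8H\Gamma+6H\bar m .$$

For $d_\infty$, the assumption $H\gamma^2\le1/4$ makes (9) valid for both policies. Together with $\sigma_x\le H$, this yields

$$\sum_h\max_{(s,a):\,x\in\mathcal Z^E}\sigma_x^2\le49H^2\Lambda .$$

For $0<\xi\le1/(2H)$, we also have $4e_x\le\xi\sigma_x^2+4\gamma^2/\xi+8H\gamma^2\le\xi\sigma_x^2+8\gamma^2/\xi$. Lemma C.4 now gives

$$d_\infty(r,r')\le3H\bar m+\frac{8H\gamma^2}\xi+100\,\xi H^2\Lambda .$$

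Choose $\xi=\gamma/\sqrt{H\Lambda}$, which is at most $1/(2H)$. ∎

All our sets are cones containing $0$, and both distances are invariant under a common positive scaling. Lemma C.5 therefore holds for every $r\in\mathcal R(T,m)$.

### C.3 Proofs of the Main Theorems

**Proof of Theorem 5.1.** Work on the event of Lemma C.1.

*Inclusions.* Fix $r$ and put $\zeta=\eta\|r\|_E$. Superscripts indicate the family used in (1). On the expert's support, $V^\cap=V^\cup=W$ and $V^+=V^-=\widehat W$.

We show $V^\cap\le V^++\zeta$ by backward induction. On the expert's support this is $\mathcal E_4$. At every $x\notin\mathcal Z^E$, the induction hypothesis and Lemma C.2 give

$$Q^\cap(x)\le r(x)+T^\cap_xV^+_{h+1}+\zeta\le Q^+(x)+\zeta ,$$

which covers the other states. If $r\in\mathcal R(T^+,2\eta)$, then at each constrained triple $Q^\cap(x)\le\widehat W_h(s)-\zeta\le W_h(s)$. Hence $r\in\mathcal R^\cap$.

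The same induction gives $Q^-(x)\le Q^\cup(x)+\zeta$ outside $\mathcal Z^E$. If $r\in\mathcal R^\cup$, then $Q^-(x)\le\widehat W_h(s)+2\zeta$ at each constrained triple. Hence $r\in\mathcal R(T^-,-2\eta)$.

*Accuracy.* By the inclusions, only one direction of each Hausdorff distance remains. Since $\epsilon\le2H$, condition (4) implies $\nu\ge8u^E$, and then $\bar m:=2\eta\le\epsilon/(12H)\le1$.

Apply Lemma C.5 from $\mathcal R(T^\cap,0)$ to $\mathcal R(T^+,2\eta)$, and from $\mathcal R(T^-,-2\eta)$ to $\mathcal R(T^\cup,0)$. Under (5),

$$\Gamma=800Z(S^b+u)/\tau^b\le(\epsilon/(72H))^2 .$$

Under (6), $\gamma\le\epsilon/(216\sqrt{H^3\Lambda})$. In either case the corresponding hypothesis of Lemma C.5 holds, and its bound is at most $\epsilon$. ∎

**Proof of Theorem 4.1.** For $d_\infty$, apply Lemma C.5 in both directions with $\bar m=0$.

For $d$, let $(T,T')$ be a true family and its plug-in version, in either order. Given $r\in\mathcal R(T,0)$ with value function $V$, put

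$$r'(x)=r(x)+T_xV_{h+1}-T'_xV_{h+1}.$$

The recursion for $(T',r')$ has the same $Q$ and $V$. Thus $r'\in\mathcal R(T',0)$, and $r'=r$ outside $\mathcal Z$.

Rescale so that $M(r,r')=1$. One of the two rewards lies in the true set, so $\|V\|_\infty\le H$ and $p_xV_{h+1}-V_h(s)\le1$ on $\mathcal Z$. By Lemma C.3,

$$\|V\|_*:=\max\Big\{\|V\|_\infty,\sqrt{\Sigma^{\pi^b}(V)}\Big\}\le3H.$$

We regard $\|\cdot\|_*$ as a norm on functions of the pairs $(s,h)$ reached by $\pi^b$. This space has dimension at most $Z$, so its unit ball has a $\frac12$-net of size at most $5^Z$.

Let $J=\{x\in\mathcal Z:N_x\ge\tau^b\rho^b(x)/2\}$. Fix a net point $U$ and signs $\varsigma\in\{\pm1\}^{\mathcal Z}$, and consider

$$\sum_{x\in J}\varsigma_x\,\rho^b(x)(\hat p_x-p_x)U_{h+1}.$$

Revealing the transitions one at a time, stage by stage, makes this sum a martingale. Its increments are at most $4/\tau^b$ in absolute value, and its predictable variance is at most $2/\tau^b$.

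Apply Freedman's inequality with $z=Z\ln10+\ln(4/\delta)$, and take a union bound over $(U,\varsigma)$. The norm of a linear functional is at most twice its maximum on the net. So, with probability at least $1-\delta/4$, every $V$ satisfies

$$\sum_{x\in J}\rho^b(x)|(\hat p_x-p_x)V_{h+1}|\le\|V\|_*\Big(4\sqrt{z/\tau^b}+6z/\tau^b\Big).$$

On $\mathcal E_3$, the triples of $\mathcal Z\setminus J$ have total weight at most $8Zu/\tau^b$, and $|r-r'|\le2H$ on them. Hence

$$d(r,r')\le12H\sqrt{z/\tau^b}+18Hz/\tau^b+16HZu/\tau^b\le\epsilon .$$

This event and $\mathcal E_1\cap\mathcal E_3$ hold together with probability at least $1-\delta$. ∎

## D Proofs of Section 6

We turn an accurate inner estimate into narrow confidence sets for many transition probabilities at once. We first show that such confidence sets require much information.

### D.1 A Lower Bound for Simultaneous Confidence Sets

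For nonempty $\mathcal C\subseteq\{\pm1\}^k$, define its *width* by

$$w(\mathcal C)=\frac1k\,\mathbb E_v\max_{\omega\in\mathcal C}\langle\omega,v\rangle\ \ge 0,$$

where $v$ is uniform on $\{\pm1\}^k$.

**Lemma D.1.** Let $P_\theta$, $\theta\in(\{\pm1\}^k)^n$, satisfy $\mathrm{KL}(P_\theta\|P_{\theta'})\le\kappa$ whenever $\theta$ and $\theta'$ differ in one block. Let $\delta\le1/10$. Suppose a procedure returns sets $\mathcal C_1,\dots,\mathcal C_n$ such that, under every $P_\theta$ and with probability at least $1-\delta$,

$$\theta_i\in\mathcal C_i\ \text{ for all } i\qquad\text{and}\qquad\frac1n\sum_iw(\mathcal C_i)\le\frac1{80}.\tag{10}$$

Then $\kappa\ge c\,(k+\ln(n/\delta))$ for a universal $c>0$.

*Proof.* Let $\mu$ be the uniform measure on $\{\pm1\}^k$. The Hamming distance from $v$ to $\mathcal C$ is $1$-Lipschitz, has mean $k(1-w(\mathcal C))/2$, and vanishes on $\mathcal C$. McDiarmid's inequality gives $\mu(\mathcal C)\le e^{-k(1-w(\mathcal C))^2/2}$. Under (10), at least nine tenths of the indices have $w(\mathcal C_i)\le1/8$, and hence $\mu(\mathcal C_i)\le e^{-k/3}\le0.72$.

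Draw $\theta$ and an index $I$ uniformly. Obtain $\theta'$ by redrawing block $I$, and run the procedure under $P_\theta$. Let $\mathbb P$ be the law of $(I,\theta,(\mathcal C_i)_i)$, and $\mathbb Q$ the law of $(I,\theta',(\mathcal C_i)_i)$. Given $I$, the pair $(\theta,\theta')$ is exchangeable. Data processing therefore bounds both $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)$ by $\kappa$.

Let $E$ be the event that block $I$ of the parameter lies in $\mathcal C_I$ and $\mu(\mathcal C_I)\le e^{-k/3}$. Let $F$ be the event that $I$ is the only index whose block lies outside its set. Then

$$\mathbb P(E)\ge0.81,\qquad\mathbb Q(E)\le e^{-k/3},\qquad\mathbb P(F)\le\delta/n,\qquad\mathbb Q(F)\ge0.81\cdot0.28\ge0.22 .$$

For any laws $P,Q$ and event $G$, we have $\mathrm{KL}(P\|Q)\ge P(G)\ln(1/Q(G))-\ln2$. Applying this to $E$ and to $F$ gives

$$\kappa+\ln2\ge\max\{0.27k,\ 0.22\ln(n/\delta)\}.$$

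Pinsker's inequality for $E$ gives $\kappa\ge2(0.09)^2$, which absorbs the term $\ln2$. ∎

### D.2 The Hard Instances

Let $H_0=\lfloor H/2\rfloor$ and $H_1=H-H_0$. Unless stated otherwise, $k=\lfloor S/4\rfloor$.

Each instance has $2k$ absorbing *sinks* $z_j^\pm$, $j\le k$, each with initial mass $1/(4k)$. The other states are called *active*. The expert always plays action $0$. By default, transitions are self-loops, and $\pi^b$ plays $0$ with probability $1/2$ and the other actions uniformly.

Some active triples with $h\le H_0$ *leak*. Such a triple moves to $z_j^\pm$ with probability

$$\frac{q(1\pm\alpha\theta_{x,j})}{2k},$$

and otherwise to active states according to a fixed law. On a set $X$ of $n$ *special* triples, $\theta_x\in\{\pm1\}^k$ is unknown. On the other leaking triples, $\theta_x=0$. We always have $q\ge1/H$, and we set

$$\lambda=10^6\epsilon/H,\qquad\alpha=\lambda/(qH_1).$$

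For small $c_0$, this gives $\alpha\le2\lambda\le1/2$.

**Family 1.** There are $A$ actions and $S_0=\lfloor S/4\rfloor$ active states, each with initial mass $1/(2S_0)$. For $h\le H_0$, every active triple leaks with $q=1/H$ and otherwise stays in place. Those with $a\ne0$ are special, so $n=H_0S_0(A-1)$. Under any policy, each active state has mass in $[1/(4S_0),1/(2S_0)]$ at every stage.

**Family 2.** There are two actions and two active states $o,y$. Put

$$\iota=8\max\{\rho_1,\rho_2\}\le\tfrac12,\qquad q=\min\{1,1/(H\iota)\}.$$

The initial masses of $y$ and $o$ are $\iota/2$ and $(1-\iota)/2$. For $h\le H_0$, both actions at $y$ leak, and action $1$ is special, so $n=H_0$. At these stages, all active mass that does not leak moves to $y$ with probability $\iota$ and to $o$ otherwise. At $y$, the behavioral policy plays action $1$ with probability $4\rho_0/\iota\le1/2$.

The total active mass stays in $[1/4,1/2]$. Consequently $\rho^b(y,1,h)\in[\rho_0,2\rho_0]$, $\rho^b(y,0,h)\ge\iota/8$ and $\rho^E(y,0,h)\ge\iota/4$. State $o$ has mass at least $1/8$.

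**Family 3.** There are two actions and two active states $o,y$, each with initial mass $1/4$. For $h<H_0$, action $1$ swaps $o$ and $y$. At stage $1$, action $0$ at $y$ stays with probability $8\rho_2$ and otherwise moves to $o$.

The only leaking triple is the special triple $x^*=(y,0,H_0)$. It has $q=1/2$ and otherwise stays at $y$. At $(y,H_0)$, the behavioral policy plays action $0$ with probability $4\rho_1$.

Under $\pi^b$, both active states have mass $1/4$ at stages $3,\dots,H_0$. Thus $\rho^b(x^*)=\rho_1$, and every other active triple has $\rho^b\ge1/16$. The expert visits $y$ with probability $2\rho_2$ at stages $2,\dots,H_0$, and $\rho_2$ afterwards.

**Common Properties.** All these instances belong to $\mathfrak I$. The behavioral policy covers every triple, and the expert reaches every state at every stage. Hence $\mathcal R^\cap=\mathcal R_p$, and we denote this set by $\mathcal R_\theta$.

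Two versions of $p_x$ have KL divergence at most their $\chi^2$ divergence, which is at most $8q\alpha^2$. By the chain rule, changing one block changes the law of the two datasets by a KL divergence of at most

$$\kappa=8q\alpha^2\max_{\theta,\,x\in X}\mathbb E_\theta N_x=O\Big(\frac{\epsilon^2}{qH^4}\max_{\theta,\,x\in X}\mathbb E_\theta N_x\Big).\tag{11}$$

### D.3 Test Rewards

For $v\in\{\pm1\}^k$, define a reward $r^{\theta,v}$ as follows:

- it equals $\pm v_j$ at $z_j^\pm$, for all actions and all $h>H_0$;
- it equals $-\lambda\langle\theta_x,v\rangle/k$ at each special triple $x$;
- it is zero elsewhere.

Under $\theta$, all active states have value zero and all actions tie. Thus $r^{\theta,v}\in\mathcal R_\theta$, and $\|r^{\theta,v}\|_\infty=1$.

Let $\underline\rho(x)$ be the minimum of $\rho^b(x)$ over the family. Define

$$\|g\|=\sum_x\underline\rho(x)|g(x)|\ \text{ if }D=d,\qquad\|g\|=\sum_h\|g_h\|_\infty\ \text{ if }D=d_\infty .$$

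In both cases,

$$\sum_x\underline\rho(x)|g(x)|\le\|g\|\le M(r,r+g)\,D(r,r+g).$$

To control the normalization, let $B=4SA$ for $d$ and $B=1$ for $d_\infty$, so that $B\epsilon\le1/4$. Suppose that $D(r,r+g)\le2\epsilon$ and $\|g\|_\infty\le B\|g\|$. Then $M(r,r+g)\le\|r\|_\infty+M(r,r+g)/2$, and therefore

$$M(r,r+g)\le2\|r\|_\infty,\qquad\|g\|\le4\epsilon\|r\|_\infty.\tag{12}$$

The hypothesis $\|g\|_\infty\le B\|g\|$ always holds for $d_\infty$. For $d$, it holds in Family 1 because $\underline\rho\ge1/(2SA)$. We check it for Family 3 below.

At a special triple $x$, a block $\omega$ contributes the following amount to the expected next-stage expert value:

$$\psi_x(\omega,r)=\frac{q\alpha}{2k}\sum_j\omega_j\sum_{t>h}\big(r_t(z_j^+,0)-r_t(z_j^-,0)\big).$$

Since $\underline\rho(z_j^\pm,0,t)\ge1/(8k)$ and $H_1\ge4$,

$$\Big|\psi_x(\omega,r^{\theta,v}+g)-\frac\lambda k\langle\omega,v\rangle\Big|\le4q\alpha\|g\|\le\lambda\|g\|.\tag{13}$$

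### D.4 Proof of Theorem 6.1

On the algorithm's success event, $\widehat{\mathcal R}^\cap\subseteq\mathcal R_\theta$. Moreover, for each $v$ there is $\hat r=r^{\theta,v}+g\in\widehat{\mathcal R}^\cap$ with $D(r^{\theta,v},\hat r)\le2\epsilon$.

**Parts (i) and (ii).** Use Family 1 for $d$ and Family 2 for $d_\infty$. A special triple $x$ and the expert triple $x^0=(s,0,h)$ have the same transitions apart from the perturbation. The feasibility constraint at $x$, with block $\omega$, is thus

$$\psi_x(\omega,r)\le r(x^0)-r(x).\tag{14}$$

Let $\mathcal C_x$ be the set of $\omega$ for which (14) holds for all $r\in\widehat{\mathcal R}^\cap$. This set depends only on the output. On success, it contains $\theta_x$.

If $r^{\theta,v}+g$ satisfies (14), then (13) gives

$$\frac1k\langle\omega-\theta_x,v\rangle\le\frac{|g(x)|+|g(x^0)|}\lambda+\|g\|.\tag{15}$$

In Family 1, $\underline\rho(x)\ge1/(8S_0(A-1))$ and $\underline\rho(x^0)\ge1/(8S_0)$. In Family 2, there is one special triple per stage $h\le H_0$. In both cases,

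$$\frac1n\sum_{x\in X}\big(|g(x)|+|g(x^0)|\big)\le\frac{8\|g\|}{H_0}\le\frac{24\|g\|}H.\tag{16}$$

By (12), $\|g\|\le4\epsilon$. Maximize (15) over $\omega\in\mathcal C_x$, and then average over $x$ and $v$. Since $\mathbb E_v\langle\theta_x,v\rangle=0$,

$$\frac1n\sum_{x\in X}w(\mathcal C_x)\le96\cdot10^{-6}+4\epsilon\le\frac1{80}.$$

Lemma D.1 gives $\kappa\ge c(k+\ln(n/\delta))$.

In Family 1, (11) gives $\kappa=O(\tau^b\epsilon^2/(H^3SA))$, and $n\ge SAH/48$. This proves (i). In Family 2, $\mathbb E_\theta N_x\le2\tau^b\rho_0$ and $q\ge\min\{H,1/\rho_1,1/\rho_2\}/(8H)$. This proves (ii).

**Part (iii).** Use Family 3, and let $\mathcal C=\{\omega:\widehat{\mathcal R}^\cap\subseteq\mathcal R_\omega\}$. On success, $\theta\in\mathcal C$.

Let $\Delta_h(\omega,r)$ be the expert's value at $(y,h)$ minus its value at $(o,h)$, under block $\omega$ and reward $r$. Put

$$G_h=\sum_{s\in\{o,y\}}\sum_a|g_h(s,a)|.$$

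For $2\le h<H_0$, the two swapping actions give constraints in opposite directions. The test reward vanishes at these stages, so

$$|\Delta_{h+1}(\omega,\hat r)|\le G_h\qquad\text{for every }\omega\in\mathcal C.\tag{17}$$

Also, $\sum_{h=2}^{H_0-1}G_h\le16\|g\|$.

We now verify the hypothesis of (12). For $x\ne x^*$, we have $|g(x)|\le\max\{16,2S\}\|g\|$. Since $\Delta_{H_0}(\theta,r^{\theta,v})=0$, inequality (17) gives $|\Delta_{H_0}(\theta,g)|\le16\|g\|$. In the linear form $\Delta_{H_0}(\theta,\cdot)$, the coefficient of $x^*$ is $1$, and every other coefficient has absolute value at most $16\underline\rho(x)$. Hence $|g(x^*)|\le32\|g\|$. It follows that $\|g\|_\infty\le4SA\|g\|$, and (12) gives $\|g\|\le4\epsilon$.

For $2\le h<H_0$, the expert started at $(y,h+1)$ reaches $x^*$ surely. Started at $(o,h+1)$, it never does. Therefore

$$\psi_{x^*}(\omega,\hat r)-\psi_{x^*}(\theta,\hat r)=\Delta_{h+1}(\omega,\hat r)-\Delta_{h+1}(\theta,\hat r)\le2G_h .$$

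There are $H_0-2\ge H/5$ such stages. Averaging over them and using (13) twice gives

$$\frac1k\langle\omega-\theta,v\rangle\le\frac{160\|g\|}{\lambda H}+2\|g\|\le640\cdot10^{-6}+8\epsilon\le\frac1{80}.$$

Thus $w(\mathcal C)\le1/80$. Since $\mathbb E_\theta N_{x^*}=\tau^b\rho_1+2\tau^E\rho_2$, Lemma D.1 with $n=1$ and (11) prove (iii).

**Part (iv).** Fix an instance of Family 3. Form a second instance by changing the expert's action at $(y,H)$ to $1$. It also belongs to $\mathfrak I$.

The reward $r=-\mathbf 1_{(y,1,H)}$ is feasible in the first instance. It vanishes on expert triples and before stage $H$, so the verification of (12) in part (iii) applies to it. Success in the first instance thus gives $r+g\in\widehat{\mathcal R}^\cap$ with

$$|g_H(y,0)|+|g_H(y,1)|\le16\|g\|\le64\epsilon<1.$$

This reward strictly prefers action $0$ at $(y,H)$, so it is infeasible in the second instance. No output succeeds in both.

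The two data laws coincide on the event that $\mathcal D^E$ misses $(y,H)$. Hence $(1-\rho_2)^{\tau^E}\le2\delta$, which implies (iv). ∎

### D.5 Proof of Theorem 6.2

Use Family 1 with $k=1$, so that $\theta\in\{\pm1\}^n$. Let $\mathcal C$ be the set of $\theta'$ with $\mathcal H_d(\mathcal R_{\theta'},\widehat{\mathcal R}^\cap)\le\epsilon$, where $d$ is computed in instance $\theta'$. On success, $\theta\in\mathcal C$.

Fix $\theta'\in\mathcal C$ and $v\in\{\pm1\}$. Apply (12) once to pass from $r^{\theta,v}$ to $\widehat{\mathcal R}^\cap$, and again to pass to $\mathcal R_{\theta'}$. This gives $r^{\theta,v}+g\in\mathcal R_{\theta'}$ with $\|g\|\le4\epsilon+8\epsilon$.

Inequality (15) then holds with $\omega=\theta'_x$. Take positive parts, sum over the two signs $v$, and use (16):

$$\frac1n\|\theta'-\theta\|_1\le576\cdot10^{-6}+24\epsilon\le\frac1{80}.$$

So $\mathcal C\subseteq\{\pm1\}^n$ has width at most $1/80$. By the chain rule, any two data laws in the family have KL divergence at most $n\kappa=O(\tau^b\epsilon^2/H^2)$. Lemma D.1, with a single block of length $n\ge SAH/48$, completes the proof. ∎

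## E Technical Lemmas

We use the following standard facts.

- **Chernoff.** A sum $N$ of independent Bernoulli variables with mean $\mu$ satisfies $\mathbb P(N\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(N\ge2\mu')\le e^{-\mu'/3}$ for $\mu'\ge\mu$. For $y\ge\mu$, $\mathbb P(N\ge y)\le e^{-(y\ln(y/\mu)-y+\mu)}$. The same expression bounds $\mathbb P(N\le y)$ for $0\le y\le\mu$.
- **Freedman (1975).** A martingale started at zero, with increments bounded by $b$ and total predictable variance at most $v$, exceeds $\sqrt{2vz}+2bz/3$ with probability at most $e^{-z}$.
- **McDiarmid.** A $1$-Lipschitz function of a uniform point of the Hamming cube $\{\pm1\}^k$ falls at least $t$ below its mean with probability at most $e^{-2t^2/k}$.
- **Negative association (Joag-Dev and Proschan, 1983).** Multinomial counts $X_i$ satisfy $\mathbb E\prod_if_i(X_i)\le\prod_i\mathbb Ef_i(X_i)$ if the $f_i$ are nonnegative and either all nondecreasing or all nonincreasing.

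**Lemma E.1.** Let $\hat q$ be the empirical distribution of $n$ independent samples from a finitely supported $q$, and let $\hat k$ be the number of distinct values observed. With probability at least $1-3e^{-z}$,

$$\|\sqrt{\hat q}-\sqrt q\|_2^2\le16(\hat k+z)/n .$$

*Proof.* Let $X_i$ be the counts, $\mu_i=nq_i$ and $m=\sum_i\min\{1,\mu_i\}$. Let $Y_i^+$ and $Y_i^-$ be the squares of the positive and negative parts of $\sqrt{X_i}-\sqrt{\mu_i}$.

Since $y\ln(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$, Chernoff's bound gives $\mathbb P(Y_i^\pm\ge t)\le e^{-t}$. Hence $\mathbb Ee^{Y_i^\pm/2}\le2$. Moreover, $Y_i^+\le X_i$ and $Y_i^-\le\mu_i$, so $\mathbb Ee^{Y_i^\pm/2}\le e^{\mu_i}$.

Negative association now gives $\mathbb E\exp(\frac12\sum_iY_i^\pm)\le e^m$. Except with probability $2e^{-z}$, we thus have

$$n\|\sqrt{\hat q}-\sqrt q\|_2^2=\sum_i(Y_i^++Y_i^-)\le4(m+z).$$

Finally, $\mathbb P(X_i\ge1)\ge(1-e^{-1})\min\{1,\mu_i\}$. Negative association gives $\mathbb Ee^{-\hat k}\le e^{-(1-e^{-1})^2m}\le e^{-m/3}$. Hence $m\le3(\hat k+z)$ except with probability $e^{-z}$. ∎

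**Lemma E.2.** If two distributions satisfy $\|\sqrt{q'}-\sqrt q\|_2\le\beta$, then for every $v$,

$$|(q'-q)v|\le2\beta\sigma_q(v)+\beta^2\mathrm{sp}(v),\qquad\sigma_{q'}(v)\le\sigma_q(v)+\beta\,\mathrm{sp}(v).$$

*Proof.* Put $e=\sqrt{q'}-\sqrt q$ and $\bar v=v-qv$, so that $|\bar v|\le\mathrm{sp}(v)$. Then

$$(q'-q)v=\sum_i(2\sqrt{q_i}\,e_i+e_i^2)\,\bar v_i ,$$

and the first bound follows from the Cauchy–Schwarz inequality. For the second, use $\sigma_{q'}(v)\le\|(\sqrt q+e)\bar v\|_2$ and the triangle inequality. ∎
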